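\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\aloc}{\alpha_{\mathrm{loc}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\pen}{pen}
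\DeclareMathOperator{\res}{res}

\title{Limits of Reformulation for PDLP with Applications \\ to Cubic Binary Optimization and Joint Replenishment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal--dual hybrid gradient method (PDHG), on which PDLP is built, is sensitive to how a linear program (LP) is written.
One may therefore hope that every ill-conditioned LP model has a well-conditioned reformulation.
We prove that this is false.
We consider the LP relaxation of the joint replenishment problem (JRP) and the standard linearization of cubic binary optimization.
For each we construct instances of size $n$, with polynomially bounded integer costs, such that \emph{every} formulation of size at most $2^{n^c}$ has sharpness modulus below $2^{-n^c}$ on almost all of them.
Here $c>0$ is an absolute constant.
A formulation may add variables, use any real coupling matrix and any diagonal scaling, and absorb boxes, simplices, $\ell_1$ balls, isotonic cones or flow polytopes into either projection.
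It must be fixed before the holding costs, respectively the linear coefficients, are known, while the step size and the primal weight may be tuned to each instance.
Hence the polynomial sharpness bound of Dentes and Lu for quadratic binary optimization has no analogue at degree three or for the JRP.
The proof rests on a factorization theorem that turns a sharp formulation into a small nonnegative factorization.
The same method gives an explicit polytope, with a polynomial-size description, all of whose polynomial-size extended formulations have circuit imbalance $2^{n^{\Omega(1)}}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

First-order solvers such as PDLP \cite{pdlp} handle large linear programs with matrix--vector products and projections alone.
The price is a dependence on conditioning.
Restarted PDHG reduces the distance to the optimal set by a constant factor every $O(1/\alpha)$ iterations, where $\alpha$ is a sharpness modulus \cite{applegate,luyang}.
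This modulus can be exponentially small in the size of the input.

Sharpness is a property of the formulation, and the modeler chooses the formulation.
Dentes and Lu \cite{denteslu} exploit this by absorbing constraints into the projections of PDHG.
They follow four constants: the coupling norm, the termination certificate, the distance scale and the sharpness modulus.
For the relaxation of quadratic unconstrained binary optimization (QUBO) they control all four, and $1/\alpha$ is polynomial in the dimension and the magnitude of the integer data.
For the JRP they control the first three, and show of the fourth only that it is positive.

A modeler has more freedom than absorption.
An extended formulation adds variables, and can change the geometry completely.
A polygon whose angles are arbitrarily close to $\pi$ is still the image of a standard simplex.
A flat angle or a large Hoffman constant in one formulation therefore says nothing about the next.
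This leaves a basic question: \emph{can ill-conditioning always be reformulated away?}

We show that it cannot, already for the JRP.
The paper has three parts.

\begin{itemize}
\item \textbf{A factorization theorem for sharpness.}
We define a class of formulations that contains all extended formulations, all preconditioners of the constraint matrix, and every absorbed set listed in \cite{denteslu} (Section~\ref{sec:form}).
If one small formulation in the class is sharp, then a matrix that depends only on the original problem has small nonnegative rank (Theorem~\ref{thm:factor}).

\item \textbf{A lower bound for all formulations.}
We build a set partitioning LP for which that matrix has exponential nonnegative rank.
The LP has size $h^{O(1)}$, and every formulation of size at most $2^{h/12}$ has sharpness below $2^{-h/12}$ on all but a $2^{-h/12}$ fraction of an explicit set of costs (Theorem~\ref{thm:main}).
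The bound holds at every primal weight and arbitrarily close to the optimal set.

\item \textbf{Three applications.}
The bound transfers to cubic binary optimization (Theorem~\ref{thm:cubic}) and to the JRP with monotone holding costs (Theorem~\ref{thm:jrp}).
A variant that does not mention PDHG bounds the circuit imbalance of every extended formulation, even an approximate one (Theorem~\ref{thm:ef}).
\end{itemize}

Earlier bounds on conditioning concern one formulation and its rescalings.
Hinder \cite{hinder} bounds sharpness for totally unimodular LPs.
Cole, Hertrich, Tao and V\'egh \cite{cole} give a first-order method whose running time is polynomial in a circuit imbalance measure.
Dadush, Huiberts, Natura and V\'egh \cite{dhnv} study the best circuit imbalance reachable by scaling columns.
Closest to our question, Bondar and Vavasis \cite{bondar} show that this quantity is exponential for the Ben-Tal--Nemirovski approximation of the disk, and conjecture that every polyhedral approximation of the disk is ill conditioned.
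Bounds over all formulations go back to Yannakakis \cite{yannakakis}, but they concern size and say nothing about an LP that is already small.
We know of no earlier lower bound on conditioning that holds for all small extended formulations of such an LP.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$.
For a vector $u$ and an index set $S$, $u_S$ is the subvector, $u(S)$ the sum of its entries, and $\mathbf 1_S$ the indicator vector of $S$.
A positive definite $M$ gives the inner product $\langle\cdot,\cdot\rangle_M$, the norm $\norm{\cdot}_M$ and the distance $\dist_M$.
The \emph{nonnegative rank} of a matrix is the least number of nonnegative rank-one matrices that sum to it.
The \emph{density} of a subset of a finite set is its measure under the uniform distribution.

\section{Formulations for PDHG-type methods}\label{sec:form}

\subsection{PDHG and sharpness}

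We use the setting of \cite{denteslu}.
PDHG \cite{chambolle} acts on a saddle problem
\begin{equation}\label{eq:saddle}
    \min_{x\in\cX}\ \max_{y\in\cY}\ \ c_0+\langle c,x\rangle+\langle y,\ q-Ax\rangle
\end{equation}
over polyhedra $\cX$ and $\cY$, with saddle set $\cZ^\star$.
Given positive diagonal scalings $\Lambda_{\cX},\Lambda_{\cY}$, a step size $\eta>0$ and a primal weight $\omega>0$, put $\tau=\eta/\omega$ and $\sigma=\eta\omega$.
One step maps $v=(x,y)$ to $T_\omega(v)=(x^+,y^+)$, where
\begin{equation}\label{eq:pdhg}
    x^+=\proj_{\cX}\big(x-\tau\Lambda_{\cX}^{-1}(c-A^\top y)\big),
    \qquad
    y^+=\proj_{\cY}\big(y+\sigma\Lambda_{\cY}^{-1}(q-A(2x^+-x))\big),
\end{equation}
with projections in the scaled norms.
Let $\norm{A}_\Lambda=\lVert\Lambda_{\cY}^{-1/2}A\Lambda_{\cX}^{-1/2}\rVert_2$.
We call $\eta$ \emph{admissible} if $\eta\norm{A}_\Lambda\le0.999$, the bound used in the implementations of \cite{denteslu}.
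Then
\[
    \norm{v}_P^2 \;:=\; \tau^{-1}\norm{x}_{\Lambda_{\cX}}^2+2\langle y,Ax\rangle+\sigma^{-1}\norm{y}_{\Lambda_{\cY}}^2
\]
defines a norm in which $T_\omega$ is firmly nonexpansive \cite{heyuan}, so $2T_\omega-I$ is nonexpansive.
Minimizing over $y$ and using $1-0.999^2\ge23^{-2}$ gives
\begin{equation}\label{eq:Plower}
    \norm{(x,y)}_P \;\ge\; \frac{\norm{x}_{\Lambda_{\cX}}}{23\sqrt\tau}.
\end{equation}

\begin{mydef}[Local sharpness]
The \emph{local sharpness modulus} is
\[
    \aloc \;:=\; \inf_{v^\star\in\cZ^\star}\ \liminf_{v\to v^\star,\ v\notin\cZ^\star}\ \frac{\norm{v-T_\omega(v)}_P}{\dist_P(v,\cZ^\star)} .
\]
An instance is \emph{$\alpha$-sharp} if $\aloc\ge\alpha$ for some $\omega$ and some admissible $\eta$.
\end{mydef}

The modulus of \cite{denteslu} is the infimum of the same ratio over all $v\notin\cZ^\star$, so our upper bounds on $\aloc$ apply to it too.
A small $\aloc$ also slows the iterates themselves.

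\begin{lem}[A ball of slow starting points]\label{lem:slow}
Fix $\omega$ and an admissible $\eta$, and suppose $\aloc<\alpha$.
There is a point $\hat v$ with $\Delta:=\dist_P(\hat v,\cZ^\star)>0$ and the following property.
Let $\norm{v^0-\hat v}_P\le\Delta/2$, and let each $v^{k+1}$ be a convex combination of the points $v^j$ and $2T_\omega(v^j)-v^j$ with $j\le k$.
Then $\dist_P(v^k,\cZ^\star)\ge\Delta/4$ for all $k\le1/(8\alpha)$.
\end{lem}

\begin{proof}
Choose $\hat v\notin\cZ^\star$ with $\norm{\hat v-T_\omega(\hat v)}_P\le\alpha\Delta$.
Nonexpansiveness gives $\norm{2T_\omega(v)-v-\hat v}_P\le\norm{v-\hat v}_P+2\alpha\Delta$ for every $v$.
By induction, $\norm{v^k-\hat v}_P\le\Delta/2+2k\alpha\Delta$.
\end{proof}

The lemma covers plain, averaged, Halpern and reflected Halpern PDHG, under any restart rule.

\subsection{Circuit imbalance}

A nonzero vector of a subspace $U$ is \emph{elementary} if its support is minimal.
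The \emph{circuit imbalance} $\kappa(U)$ is the largest ratio between the moduli of two nonzero entries of an elementary vector, with $\kappa(\{0\})=1$.
For a matrix $E$, $\kappa(E)$ denotes the circuit imbalance of its graph $\{(u,Eu)\}$.
We use three standard facts; see \cite[Section~3]{cole} for the first two.

\begin{enumerate}[label=(F\arabic*)]
\item\label{f:conf} Every $d\in U\subseteq\RR^D$ is a sum of at most $D$ elementary vectors, each of whose nonzero entries has the sign of the corresponding entry of $d$. We call them the \emph{pieces} of $d$.
\item\label{f:dual} $\kappa(E^\top)=\kappa(E)$, and $\kappa(E)=1$ if $E$ is totally unimodular.
\item\label{f:stable} Over a polyhedron, every minimizer of a linear cost close enough to $c$ also minimizes $c$. Indeed, there are finitely many faces, and the costs minimized on all of a given face form a closed set.
\end{enumerate}

\subsection{What a reformulation may do}

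\begin{mydef}[Formulation]\label{def:form}
Let $V(\theta)$ be the optimal value of an LP as a function of cost parameters $\theta\in\Theta$.
A \emph{formulation} of $V$ consists of real matrices $A,E,F$, vectors $q,e$, scalings $\Lambda_{\cX},\Lambda_{\cY}$ and affine maps $c_0(\theta),c(\theta),f(\theta)$ such that, for every $\theta\in\Theta$, problem \eqref{eq:saddle} with
\[
    \cX=\{x: E(x,x')\ge e\ \text{for some }x'\},
    \qquad
    \cY=\{y: F(y,y')\le f(\theta)\ \text{for some }y'\}
\]
has a saddle point of value $V(\theta)$.
Its \emph{size} is the largest of $\kappa(E)$, $\kappa(F)$ and the total number of rows and columns of $E$ and $F$.
\end{mydef}

Only the optimal value has to be preserved, so the variables need not resemble the original ones.
The matrix $A$ may be dense and its entries are unrestricted, so any preconditioning of the rows is allowed.
The right-hand sides and the scalings do not count toward the size.
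The standard form of any extended formulation is the case in which $\cX$ and $\cY$ are boxes.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}l l c@{}}
\toprule
Absorbed set, in $\cX$ or in $\cY$ & Description & $\kappa$\\
\midrule
box, simplex per group, isotonic cone & totally unimodular & $1$\\
flow or transportation polytope & totally unimodular & $1$\\
weighted simplex & a simplex, after moving the weights into $\Lambda$ and the data & $1$\\
$\ell_1$ ball & $-x'\le x\le x'$, $\mathbf 1^\top x'\le r$ & $2$\\
\bottomrule
\end{tabular}
\caption{Sets that a formulation of polynomial size may absorb. A product has the largest $\kappa$ of its factors. In the last row, every elementary vector is a multiple of one with entries in $\{0,\pm1,\pm2\}$.}
\label{tab:sets}
\end{table}

Table~\ref{tab:sets} contains the catalogue of \cite{denteslu}, and both reformulations of that paper satisfy Definition~\ref{def:form}.
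Their normalization of the costs amounts to a choice of $\omega$.

Some restrictions of this kind are needed for any lower bound.
A formulation that depends arbitrarily on $\theta$ could be the constant $V(\theta)$.
A formulation of unlimited size could absorb the whole feasible set, and then $\aloc\ge1$ by \ref{f:stable}.

\section{Sharp formulations give nonnegative factorizations}\label{sec:factor}

\subsection{The penalty matrix}

We study LPs with $m$ nonnegative variables, called \emph{switches}, that can vanish together at an optimum.
The parameter $\theta_i$ is the cost of switch $i$.

\begin{mydef}[Switching function]
Let $\cG\subseteq\RR^m_+$ be a polytope containing $0$.
A function $V:[-m,m]^m\to\RR$ is a \emph{switching function} with polytope $\cG$ if $V=0$ on $[0,m]^m$ and $V(\theta)=\min_{p\in\cG}\langle\theta,p\rangle$ for all $\theta$ near $0$.
A set $I\subseteq[m]$ is \emph{blocking} if $0$ is the only $p\in\cG$ with $p_I=0$.
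For $M>1$, the \emph{penalty matrix} is
\[
    \Phi_M(I,p)\;:=\;M\,|I\cap\supp p|-1,\qquad I\text{ blocking},\quad p\in\cG\setminus\{0\}.
\]
\end{mydef}

Matrices of this form appear in monotone complexity \cite{hrubes,fggr}.
The next theorem connects them to conditioning: the parameter $M$ plays the role of $1/\alpha$.

\begin{thm}[Factorization]\label{thm:factor}
Let a switching function have a formulation of size at most $D$, and let $0<\alpha\le1$.
Let $\cI$ be a family of blocking sets such that the instance $\theta=\mathbf 1_I$ is $\alpha$-sharp for every $I\in\cI$.
Then for $M=34D^5/\alpha$, the submatrix of $\Phi_M$ with rows $\cI$ has nonnegative rank at most $3D^3+m$.
\end{thm}

\subsection{Certificates}

A \emph{certificate} for $\cI$ consists of a cone $C=\{d\in U':d_Z\ge0\}$ in some subspace $U'$, subsets $Z_1,\dots,Z_m\subseteq Z$, and linear functionals $\psi_I$ with
\begin{equation}\label{eq:cert}
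    \psi_I(d)\;\le\;\pen_I(d):=\sum_{i\in I}d(Z_i)\qquad\text{for all } d\in C,\ I\in\cI .
\end{equation}
Its \emph{length} is $|Z|$.
It \emph{covers} $p$ at level $M$ if some $d\in C$ satisfies $d(Z)\le M$, $\psi_I(d)=1$ for all $I\in\cI$, and $d_{Z_i}=0$ whenever $p_i=0$.

\begin{lem}[Certificates give factorizations]\label{lem:cert}
Suppose certificates of total length $r$ cover a set of columns at level $M$.
Then the submatrix of $\Phi_M$ with rows $\cI$ and these columns has nonnegative rank at most $r+m$.
\end{lem}

\begin{proof}
Assign to each column $p$ one certificate and a vector $d$ that covers it. Then
\[
    \Phi_M(I,p)\;=\;\big(\pen_I(d)-\psi_I(d)\big)+\sum_{i\in I}\big(M\cdot\mathbf 1[p_i>0]-d(Z_i)\big).
\]
By \eqref{eq:cert} and Farkas' lemma, the first term is a nonnegative combination of the $d_k$, $k\in Z$, whose coefficients depend only on $I$ and the certificate.
This takes $|Z|$ rank-one terms per certificate.
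Each summand of the second term is nonnegative and depends only on $i$ and $p$, which takes $m$ more.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:factor}}

\begin{proof}
The proof has five steps.
We write the formulation as an LP, find dual solutions with known supports, and turn sharpness into an error bound.
We then build two kinds of certificates.

\emph{Step 1: the formulation as an LP.}
Dualize the inner maximum of \eqref{eq:saddle}.
Then $V(\theta)$ is the minimum of $c_0(\theta)+\langle c(\theta),x\rangle+\langle f(\theta),\nu\rangle$ over
\[
    \cQ:=\big\{\xi=(x,x',s,r,\nu):\ E(x,x')-s=e,\ \ F^\top\nu=(r,0),\ \ s,\nu\ge0,\ \ Ax+r=q\big\},
\]
and the $x$-part of every saddle point extends to a minimizer.
Write the objective as $g_0(\xi)+\sum_i\theta_ig_i(\xi)$ with $g_i$ affine, and let $g=(g_1,\dots,g_m)$.
Let $U$ be the subspace defined by $E(x,x')=s$ and $F^\top\nu=(r,0)$.
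It is the product of the graph of $E$ with the part of the graph of $F^\top$ on which certain coordinates vanish.
So $U$ has at most $D$ coordinates, and $\kappa(U)\le D$ by \ref{f:dual}.

The dual LP maximizes $c_0(\theta)+\langle q,y\rangle+\langle e,\lambda\rangle$ subject to
\[
    E^\top\lambda=(c(\theta)-A^\top y,\ 0),\qquad \lambda\ge0,\qquad \mu:=f(\theta)-F(y,y')\ge0 .
\]
Its constraints and objective are jointly affine in $(\theta,y,y',\lambda)$.
The duality gap against $\xi\in\cQ$ is $\langle\lambda,s\rangle+\langle\mu,\nu\rangle$.

\emph{Step 2: all blocking sets share one optimal face.}
Fix a dual optimal solution for $\theta=0$, and one for each $\theta=m\mathbf 1_{\{i\}}$.
Let $Z_0$ and $Z_i$ be the supports of their vectors $(\lambda,\mu)$, read as sets of coordinates of $(s,\nu)$.
All these instances have value $0$.
So the optimal face at $\theta=0$ is $\cQ_0=\{\xi\in\cQ:\xi_{Z_0}=0\}$, and the gap formula gives
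\begin{equation}\label{eq:supports}
    g_i(\xi)=0\iff\xi_{Z_i}=0\qquad\text{for }\xi\in\cQ_0 .
\end{equation}
By \ref{f:stable}, $V(\theta)=\min_{\xi\in\cQ_0}\langle\theta,g(\xi)\rangle$ near $0$.
The polyhedra $g(\cQ_0)$ and $\cG$ thus have the same support function, so $g(\cQ_0)=\cG$.

For $I\in\cI$, average the fixed dual solutions with weight $1/m$ on each $i\in I$ and the remaining weight on the one for $\theta=0$.
The average is feasible at $\theta=\mathbf 1_I$ with value $0$, so it is optimal.
Call its $y$-part $y^I$.
Its support lies in $Z_I:=Z_0\cup\bigcup_{i\in I}Z_i$.
We may assume $I\ne[m]$ for every $I\in\cI$, because the row $I=[m]$ costs one more rank-one term, which the final count allows.
Then all the weights are positive and the support is exactly $Z_I$.
Since $I$ is blocking, the optimal face at $\theta=\mathbf 1_I$ is
\begin{equation}\label{eq:face}
    \{\xi\in\cQ:\xi_{Z_I}=0\}\;=\;\{\xi\in\cQ_0:g(\xi)=0\}\;=:\;\cQ^\star ,
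\end{equation}
which does not depend on $I$.

Fix $\bar\xi$ in the relative interior of $\cQ^\star$, with $x$-part $\bar x$ and $r$-part $\bar r$.
Let $Z$ be the set of coordinates of $(s,\nu)$ that vanish at $\bar\xi$, and hence on all of $\cQ^\star$.
It contains $Z_0,\dots,Z_m$.
Let $\hat\cL$ be the subspace parallel to $\cQ^\star$, and let $\cL$ be its projection onto the $x$-coordinates.
Put
\[
    C:=\{d\in U:\ d_Z\ge0,\ d_{Z_0}=0\}.
\]
The pieces of a vector of $C$ lie in $C$.

\emph{Step 3: sharpness gives an error bound without $\omega$.}
For each $I\in\cI$ fix parameters with $\aloc\ge\alpha$, and let $\bar\eta$ be the largest of their step sizes.
Put $\res(d):=\bar\eta\Lambda_{\cY}^{-1/2}(Ad_x+d_r)$.
We claim that
\begin{equation}\label{eq:errorbound}
    \dist_{\Lambda_{\cX}}(d_x,\cL)\;\le\;\frac{23}{\alpha}\norm{\res(d)}_2
    \qquad\text{for all }d\in C\text{ with }\pen_I(d)=0 .
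\end{equation}
For small $\epsilon>0$, the point $\bar\xi+\epsilon d$ vanishes on $Z_I$ and satisfies every constraint of $\cQ$ except possibly $Ax+r=q$.
By complementarity, $x:=\bar x+\epsilon d_x$ minimizes $\langle c-A^\top y^I,\cdot\rangle$ over $\cX$, and $r:=\bar r+\epsilon d_r$ is normal to $\cY$ at $y^I$.
Apply \eqref{eq:pdhg} to $v=(x,y^I)$.
The first property gives $x^+=x$, and the second gives $y^I=\proj_{\cY}(y^I+\sigma\Lambda_{\cY}^{-1}r)$. Hence
\[
    \norm{v-T_\omega(v)}_P\;\le\;\epsilon\sqrt\sigma\,\norm{Ad_x+d_r}_{\Lambda_{\cY}^{-1}},
    \qquad
    \dist_P(v,\cZ^\star)\;\ge\;\frac{\epsilon\,\dist_{\Lambda_{\cX}}(d_x,\cL)}{23\sqrt\tau}.
\]
The left inequality is nonexpansiveness of $\proj_{\cY}$.
The right one is \eqref{eq:Plower}, since every optimal $x$ lies in $\bar x+\cL$.
As $\epsilon\to0$, $v$ tends to the saddle point $(\bar x,y^I)$.
If $d_x\notin\cL$, dividing the two bounds and using $\sqrt{\sigma\tau}\le\bar\eta$ proves \eqref{eq:errorbound}. Otherwise the claim is trivial.

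\emph{Step 4: columns that do not move $x$.}
Given $p\in\cG\setminus\{0\}$, choose $\xi\in\cQ_0$ with $g(\xi)=p$.
Subtract from $\xi-\bar\xi$ an element of $\hat\cL$ to obtain a vector $d^p$ whose $x$-part is $\Lambda_{\cX}$-orthogonal to $\cL$.
Then $d^p\in C$, $\res(d^p)=0$ and $d^p_Z=\xi_Z$.
By \eqref{eq:supports}, $d^p$ vanishes on $Z_i$ exactly when $p_i=0$.
In particular $d^p_Z\ne0$.

For each $l\in Z$, take the cone $C^0:=\{d\in C:d_x=0,\ d_r=0\}$ and the functionals $\psi_I(d):=d_l/D$.
By \ref{f:conf} it suffices to check \eqref{eq:cert} for elementary $d\in C^0$.
If $\pen_I(d)>0$, it follows from $\kappa(U)\le D$.
If $\pen_I(d)=0$, then $\bar\xi+\epsilon d\in\cQ^\star$ for small $\epsilon>0$ by \eqref{eq:face}, so $d_l=0$.
We get at most $D$ certificates, each of length at most $D$.

Suppose $d^p_x=0$, so that $d^p_r=0$ as well.
Some piece of $d^p$ is positive at some $l\in Z$.
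Scale this piece so that its entry at $l$ is $D$.
It then covers $p$ at level $D^3\le M$.

\emph{Step 5: columns that move $x$.}
The scalings may span many orders of magnitude, so we treat each scale separately.
Give coordinate $k$ the weight $w_k=(\Lambda_{\cX})_{kk}^{1/2}$ if it belongs to $x$, the weight $w_k=\bar\eta(\Lambda_{\cY})_{kk}^{-1/2}$ if it belongs to $r$, and the weight $0$ otherwise.
Put $|d|:=(\sum_kw_k^2d_k^2)^{1/2}$.
Since $\bar\eta\norm{A}_\Lambda\le1$, we have $\norm{\res(d)}_2\le\sqrt2\,|d|$.
For each positive value $w$ among the weights, let
\[
    C^w:=\{d\in C:\ d_k=0\text{ whenever }w_k>w\}.
\]

Fix a $\Lambda_{\cX}$-orthonormal basis of the $\Lambda_{\cX}$-orthogonal complement of $\cL$, and let $\phi$ be a basis vector or its negative.
By \eqref{eq:errorbound} and the minimax theorem, for each $I\in\cI$ there is a $\zeta_I$ with $\norm{\zeta_I}_2\le23/\alpha$ such that
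\[
    \psi_I(d):=\langle\phi,d_x\rangle_{\Lambda_{\cX}}-\langle\zeta_I,\res(d)\rangle
\]
is nonpositive on $\{d\in C:\pen_I(d)=0\}$.
For every $d$ we have $|\psi_I(d)|\le34|d|/\alpha$.
An elementary $d\in C^w$ with $\pen_I(d)>0$ has all entries of modulus at most $D\pen_I(d)$, so $|d|\le wD^{3/2}\pen_I(d)$.
With $\Gamma:=34D^{3/2}/\alpha$, fact \ref{f:conf} now gives
\[
    \psi_I(d)\;\le\;\Gamma w\,\pen_I(d)\qquad\text{for all }d\in C^w .
\]
So the product cone $\prod_wC^w$, with the functionals $(d^w)_w\mapsto\sum_w\psi_I(d^w)/(\Gamma w)$ and one copy of $Z$ and of each $Z_i$ per factor, is a certificate.
There are at most $2D$ choices of $\phi$, and each certificate has length at most $D^2$.

Suppose $d^p_x\ne0$.
Choose the $\phi$ that maximizes $\langle\phi,d^p_x\rangle_{\Lambda_{\cX}}$, and scale $d^p$ so that this value is $1$.
Then $\psi_I(d^p)=1$ for all $I$, and $\norm{d^p_x}_{\Lambda_{\cX}}\le\sqrt D$.
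Since $d^p_r=-Ad^p_x$, it follows that $w_k|d^p_k|\le\sqrt D$ for every $k$.
Group the pieces of $d^p$ by the largest weight $w$ on their support.
The functionals $\psi_I$ vanish on the pieces with $w=0$.
A piece with $w>0$ has a nonzero entry of modulus at most $\sqrt D/w$, so all its entries have modulus at most $D^{3/2}/w$.
Let $d^w$ be $\Gamma w$ times the sum of the pieces in group $w$.
There are at most $D$ pieces with at most $D$ entries each, so $(d^w)_w$ covers $p$ at level $\Gamma D^{7/2}=M$.

Every column is covered, and the total length is at most $2D^3+D^2$.
Lemma~\ref{lem:cert} gives rank at most $2D^3+D^2+m$, plus one for the row $I=[m]$.
This is at most $3D^3+m$, because $D\ge2$ as soon as there is a column, since then $Z\neq\emptyset$.
\end{proof}

\section{A family with no sharp formulation}\label{sec:hard}

Throughout, $h$ is a sufficiently large integer.

\subsection{A flow with a source and no sink}

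We start from a linear system that is infeasible, but that looks feasible on any $2h$ variables up to an exponentially small error.
It is an integer analogue of Tseitin's parity contradictions \cite{tseitin}, written in binary.

Put $k=2h+1$, $R=12k4^h$ and $L=\lceil\log_2(4k^2R)\rceil+2$.
On the torus $\ZZ_k^2$, draw an arc from each node to its right neighbor and to its upper neighbor.
Each arc $e$ has \emph{digits} $z_{e,l}$ for $0\le l<L$.
Each node $v$ has \emph{carries} $z^{\mathrm{in}}_{v,l}$ and $z^{\mathrm{out}}_{v,l}$ for $0\le l\le L$.
The carries with $l\in\{0,L\}$ are constants, all zero except that $z^{\mathrm{in}}_{v,0}=1$ at the origin.
For each $v$ and $0\le l<L$, the system has the equation
\begin{equation}\label{eq:flow}
    \ell_{v,l}(z):=\Big(\sum_{e\text{ into }v}z_{e,l}+z^{\mathrm{in}}_{v,l}-2z^{\mathrm{in}}_{v,l+1}\Big)
    -\Big(\sum_{e\text{ out of }v}z_{e,l}+z^{\mathrm{out}}_{v,l}-2z^{\mathrm{out}}_{v,l+1}\Big)=0 .
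\end{equation}
There are $n=\Theta(h^3)$ variables, which we number $1,\dots,n$, and at most $n$ equations.
Each equation has at most $8$ variables, and $|\ell_{v,l}|\le5$ on $\{0,1\}^n$.
The carries telescope and each arc appears once with each sign, so
\begin{equation}\label{eq:refute}
    \sum_{v,l}2^l\,\ell_{v,l}(z)=1\qquad\text{for every }z\in\RR^n .
\end{equation}
For $S\subseteq[n]$ write $\chi_S(z)=(-1)^{z(S)}$.

\begin{lem}[Local solutions]\label{lem:local}
There are distributions $\mu_S$ on $\{0,1\}^n$, one for each $S\subseteq[n]$ with $|S|\le2h$, such that:
\begin{enumerate}[label=(\alph*)]
\item every equation \eqref{eq:flow} whose variables lie in $S$ holds almost surely under $\mu_S$;
\item $|\EE_{\mu_S}\chi_{T}-\EE_{\mu_{T}}\chi_{T}|\le4^{-h}$ for every $T\subseteq S$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix a spanning tree of the torus.
Each of the $k^2+1$ other arcs $e$ has a fundamental circulation $\gamma^e$ with entries in $\{0,\pm1\}$ and entry $1$ at $e$.
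Let $X=2k^2R\,\mathbf 1+\sum_et_e\gamma^e$, with the $t_e$ independent and uniform on $\{0,\dots,R-1\}$.
This is a random circulation.
Adding an integer circulation $\gamma$ shifts each $t_e$ by $\gamma_e$, so it changes the law of $X$ by at most $\norm{\gamma}_1/R$ in total variation.

For a node $w$, let $\pi_w$ be the indicator of a directed path from the origin to $w$ with at most $2k$ arcs.
The flow $X+\pi_w$ has entries in $[0,2^{L-2}]$.
Encode it as a point $z^w\in\{0,1\}^n$ by taking its binary digits, together with the carries that arise in adding the inflows and the outflows at each node.
The inflow at the origin includes the extra unit.
Inflow equals outflow at every $v\ne w$, so $z^w$ satisfies all equations of those nodes.

Call $v$ the \emph{home} of its carries and of the digits of its outgoing arcs.
Each variable is determined by the flow on the arcs at its home.
A node is \emph{free} for $S$ if its row and its column contain no home of a variable of $S$.
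Since $k>2h$, there is a free node $w(S)$.
Let $\mu_S$ be the law of $z^{w(S)}$.
Every equation of $v$ contains a variable with home $v$, which gives (a).

For (b), both $w=w(S)$ and $w'=w(T)$ are free for $T$.
Let $\pi$ be the directed path from $w$ to $w'$ along the row of $w$ and then the column of $w'$.
It meets no home of $T$.
So $X+\pi_w$ gives the variables of $T$ the same values as $X+\pi_w+\pi=(X+\gamma)+\pi_{w'}$, where $\gamma=\pi_w+\pi-\pi_{w'}$.
Here $\gamma$ is an integer circulation with $\norm{\gamma}_1\le6k$.
The two expectations therefore differ by at most $12k/R=4^{-h}$.
\end{proof}

\subsection{The set partitioning LP}\label{sec:sp}

We now hide the system among many copies of its equations, and let the costs select one copy of each.

Introduce a variable $u_*$, and $n^6$ copies $u_{j,1},\dots,u_{j,n^6}$ of each variable $z_j$.
Take an equation $\ell_{v,l}$ and a choice of one copy for each of its variables.
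Substituting the copies, and multiplying the constant term by $u_*$, gives a linear form $\ell(u)$.
For every such equation and choice, add three variables $u^+,u^-,u^\circ$ and the equations
\begin{equation}\label{eq:homog}
    \ell(u)=u^+-u^-,\qquad u^++u^-+u^\circ=5u_* .
\end{equation}
All variables are nonnegative.
The switches are the variables $u^+$ and $u^-$.
We number them $1,\dots,m$, with $m\le2n^{49}$.

After moving negative terms across, each equation in \eqref{eq:homog} equates two sums of $O(1)$ variables, with repetitions.
Add variables for duplicates and partial sums, so that every equation reads $u_i=u_j$ or $u_i+u_{i'}=u_j$ in distinct variables.
Give each of these a fresh variable $\bar u$, and require that each of its two sides plus $\bar u$ equal $1$.
The result is a set partitioning polytope
\[
    \cP_h:=\{u\in[0,1]^{\cJ}:\ u(S)=1\text{ for all }S\in\cS\},
\]
where $|\cJ|$ and $|\cS|$ are $h^{O(1)}$ and every $S\in\cS$ has two or three elements.
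Each $j\in\cJ$ lies in $\deg(j)\ge1$ sets.
Every point of $\cP_h$ solves \eqref{eq:homog}.
Conversely, a nonnegative solution of \eqref{eq:homog} extends to a point of $\cP_h$ if all the sums above are at most $1$.
Let $\cG_h$ be the projection of $\cP_h$ onto the switches, and define
\begin{equation}\label{eq:V}
    V_h(\theta)\;:=\;\min_{u\in[0,1]^{\cJ}}\ m\sum_{S\in\cS}|u(S)-1|+\sum_{i\in[m]}\theta_iu_i,
    \qquad\theta\in[-m,m]^m .
\end{equation}
The zero solution of \eqref{eq:homog} shows that $0\in\cG_h$ and that $V_h=0$ on $[0,m]^m$.
By \ref{f:stable}, $V_h$ is a switching function with polytope $\cG_h$.

\paragraph{Rows.}
A \emph{pointer} $a\in[n^6]^n$ selects the copy $u_{j,a_j}$ of each variable, and so one copy of each equation.
Let $I_a$ be the set of switches of the selected equations.
By \eqref{eq:refute}, every solution of \eqref{eq:homog} has $u_*\le k^22^L\max_{i\in I_a}u_i$.
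Every switch is at most $5u_*$, and $k^22^L=O(h^54^h)$. Hence
\begin{equation}\label{eq:blocking}
    \norm{p}_\infty\;\le\;8^h\max_{i\in I_a}p_i\qquad\text{for all }p\in\cG_h .
\end{equation}
In particular $I_a$ is blocking.

\paragraph{Columns.}
Given a table $B\in\{0,1\}^{n\times n^6}$, set $u_*=1$ and $u_{j,b}=B_{j,b}$, and solve \eqref{eq:homog} with $u^\pm=(\pm\ell(u))_+$.
Dividing by $10$ gives a solution that extends to $\cP_h$, and so a point $p^B\in\cG_h$.
With $B_a:=(B_{j,a_j})_{j\in[n]}$,
\begin{equation}\label{eq:viol}
    |I_a\cap\supp p^B|\;=\;\text{the number of equations \eqref{eq:flow} violated by }z=B_a .
\end{equation}
Some equation is violated, by a nonzero integer, so $\norm{p^B}_\infty\ge1/10$.

\subsection{The lower bound}

\begin{prop}[Rank of the penalty matrix]\label{prop:rank}
Let $M>1$, and let $\cA$ be a set of pointers of density $\beta>0$.
The matrix $\Phi_M(I_a,p^B)$, over $a\in\cA$ and all tables $B$, has nonnegative rank at least $\beta2^h/(5nM)$.
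\end{prop}

The proof is in Appendix~\ref{app:rank}.
Some dependence on $M$ is unavoidable, since \eqref{eq:refute} gives a factorization of size at most $m$ once $M\ge5\cdot2^L$.
A similar trade-off against coefficient size was proved for Sherali--Adams refutations, with a different construction, by G\"o\"os et al.\ \cite{separations}.

\begin{thm}[No formulation is sharp]\label{thm:main}
In every formulation of $V_h$ of size at most $2^{h/12}$, the instance $\theta=\mathbf 1_{I_a}$ is $2^{-h/12}$-sharp for at most a $2^{-h/12}$ fraction of the pointers $a$.
\end{thm}

\begin{proof}
Let $\beta$ be that fraction, and put $D=1/\alpha=2^{h/12}$.
Theorem~\ref{thm:factor} and Proposition~\ref{prop:rank} give
\[
    \beta\;\le\;5n\cdot34D^6\cdot(3D^3+m)\,2^{-h}\;=\;h^{O(1)}2^{-h/4}\;\le\;2^{-h/12}. \qedhere
\]
\end{proof}

By a union bound, it does not help to prepare $2^{h/13}$ formulations and pick the best one for each instance.

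\section{Applications}\label{sec:applications}

To transfer Theorem~\ref{thm:main} to a model, it suffices to find costs, affine in $\theta$, at which its optimal value is $V_h(\theta)$ plus an affine function of $\theta$.
Every formulation of the model then restricts to a formulation of $V_h$, after a change of $c_0$ that PDHG does not see.
Table~\ref{tab:summary} collects the outcome.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}l l l@{}}
\toprule
Relaxation & $1/\alpha$ in \cite{denteslu} & Worst-case $1/\alpha$ in the best formulation of polynomial size\\
\midrule
QUBO & polynomial & polynomial \cite{denteslu}\\
Cubic binary optimization & --- & at least $2^{n^{\Omega(1)}}$ (Theorem~\ref{thm:cubic})\\
JRP & finite & at least $2^{n^{\Omega(1)}}$ (Theorem~\ref{thm:jrp})\\
\bottomrule
\end{tabular}
\caption{Inverse sharpness on instances of size $n$ with polynomially bounded integer costs.}
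\label{tab:summary}
\end{table}

\subsection{Cubic binary optimization}

Consider minimizing $\sum_jd_jx_j+\sum_Sw_S\prod_{j\in S}x_j$ over binary $x$, with $w_S>0$ and $|S|\in\{2,3\}$.
The linearization of Glover and Woolsey \cite{glover} gives the relaxation
\begin{equation}\label{eq:cubic}
    \min_{0\le x\le1}\ \langle d,x\rangle+\sum_Sw_S\big(x(S)-|S|+1\big)_+ .
\end{equation}
When every set has two elements, this is a QUBO relaxation, which \cite{denteslu} reformulates with polynomial sharpness.

\begin{thm}[Cubic binary optimization]\label{thm:cubic}
For every large $h$ there are sets and weights on $h^{O(1)}$ variables, and a finite family of vectors $d$, with all coefficients integers of modulus $h^{O(1)}$, such that the following holds.
Take any formulation, of size at most $2^{h/12}$, of the value of \eqref{eq:cubic} as a function of $d$.
Then all but a $2^{-h/12}$ fraction of the family has $\aloc<2^{-h/12}$ at every $\omega$ and every admissible $\eta$.
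\end{thm}

\begin{proof}
Take the sets $\cS$ with $w_S=2m$, and $d_j=-m\deg(j)-\theta_j$, where $\theta_j:=0$ if $j$ is not a switch.
Substitute $x=\mathbf 1-u$ and use $2(1-t)_++t=|t-1|+1$ at $t=u(S)$.
The value of \eqref{eq:cubic} becomes $V_h(\theta)$ plus an affine function of $\theta$.
Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{The joint replenishment problem}

With $N$ items and $T$ periods, the relaxation studied in \cite{denteslu} is
\begin{equation}\label{eq:jrp}
    \min_{x,y,z\ge0}\ \sum_sK_0z_s+\sum_{i,s}K_iy_{is}+\sum_{i,\,s\le t}H_{ist}x_{ist}
    \quad\text{s.t.}\quad
    \sum_{s\le t}x_{ist}=1,\quad x_{ist}\le y_{is},\quad x_{ist}\le z_s .
\end{equation}
Here $x_{ist}$ is the part of the demand for item $i$ in period $t$ that is ordered in period $s$.
Holding costs $H\ge0$ are \emph{monotone} if $H_{ist}$ is nonincreasing in $s$, as is usual in inventory models.

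\begin{thm}[Joint replenishment]\label{thm:jrp}
For every large $h$ there are $N,T\le h^{O(1)}$, order costs $K_0,\dots,K_N$, and a finite family of monotone holding costs, all integers at most $h^{O(1)}$, such that the following holds.
Take any formulation, of size at most $2^{h/12}$, of the value of \eqref{eq:jrp} as a function of monotone $H$.
Then all but a $2^{-h/12}$ fraction of the family has $\aloc<2^{-h/12}$ at every $\omega$ and every admissible $\eta$.
\end{thm}

Embedding general LPs in relaxations of NP-hard problems is an idea of Pr\r{u}\v{s}a and Werner \cite{prusa}.
Our embedding uses time windows, as do the hardness proofs for the JRP with deadlines \cite{nonner}.

\begin{proof}
We describe the instance, eliminate $x$ and $y$, and then eliminate $z$.

\emph{Step 1: the instance.}
Set $K_i=2m$ for every item and $K_0=2m\max_j\deg(j)$.
From period $2$ on, single periods called \emph{separators} alternate with \emph{blocks}, and periods $2$ and $T$ are separators.
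First comes a block $\{s_j,s_j+1\}$ for each $j\in\cJ$, and then a block $\{s_{S,j}:j\in S\}$ for each $S\in\cS$.

Giving item $i$ the \emph{window} $[t',t]$ means setting $H_{ist}=K_0+2m$ for $s<t'$ and $H_{ist}=0$ for $t'\le s\le t$.
If no window of item $i$ ends at $t$, then $H_{ist}=0$ for all $s$.
Item $1$ has every separator and every block as a window, with the change
\[
    H_{1,s_j,s_j+1}:=m\deg(j)-\theta_j\;\in\;[0,K_0],
\]
where again $\theta_j=0$ if $j$ is not a switch.
Each pair $(S,j)$ with $j\in S$ has an item with the three windows $[2,s_j]$, $[s_j,s_{S,j}]$ and $[s_{S,j},T]$.
These holding costs are monotone and affine in $\theta$.

\emph{Step 2: the cost of each item.}
The demands of period $1$ force $y_{i1},z_1\ge1$, and these orders serve every demand without a window at no further cost.
Demand that is ordered before its window can be moved to the last period of the window without increasing the cost.
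So we may require that all windows be respected.
Then $z$ sums to at least $1$ on each separator and each block, and for such a $z$ the items can be optimized separately.

Item $1$ has disjoint windows. It pays a constant plus $\sum_j(m\deg(j)-\theta_j)(1-z_{s_j+1})_+$.

For the item $i$ of a pair $(S,j)$, put $\zeta=z_{s_j}+z_{s_{S,j}}$.
Its first and third windows are disjoint, and its windows overlap only at $s_j$ and $s_{S,j}$.
So $\sum_{s\ge2}y_{is}\ge\max\{2,3-\zeta\}$.
To attain this bound, order a total of $\min\{1,\zeta\}$ in the two shared periods, and complete each window at a separator inside it.
This item therefore pays a constant plus $2m(1-z_{s_j}-z_{s_{S,j}})_+$.

\emph{Step 3: the joint orders.}
Lowering one $z_s$ by $\epsilon$ saves $K_0\epsilon$ and raises the costs of Step~2 by at most $K_0\epsilon$ in total.
So we may assume that $z$ sums to exactly $1$ on each separator and each block.
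Put $u_j=z_{s_j+1}=1-z_{s_j}$.
The minimum of $\sum_{j\in S}(u_j-z_{s_{S,j}})_+$ over the block of $S$ is $(u(S)-1)_+$.
Up to a constant, the value of \eqref{eq:jrp} is thus
\[
    \min_{u\in[0,1]^{\cJ}}\ \sum_j\big(m\deg(j)-\theta_j\big)(1-u_j)+2m\sum_S\big(u(S)-1\big)_+ .
\]
Since $2(t-1)_+-t=|t-1|-1$, this is $V_h(\theta)$ plus an affine function of $\theta$.
Apply Theorem~\ref{thm:main}.
\end{proof}

On these instances, Lemma~\ref{lem:slow} gives a ball of starting points from which PDHG needs $2^{h/12}/8$ steps to reduce its distance to the optimal set by a factor greater than $6$.
This holds at any fixed primal weight and under any restart rule.

\subsection{Circuit imbalance of extended formulations}

The last application involves no algorithm, and it allows the formulation to be inexact.

\begin{thm}[Extended formulations]\label{thm:ef}
Let $h$ be large and $\cQ=\{\xi\ge0:G\xi=b\}$.
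Suppose some affine image of $\cQ$ is within Hausdorff distance $16^{-h}$ of $\cP_h$ in the $\ell_\infty$ norm.
Then $G$ has more than $2^{h/12}$ columns, or $\kappa(\ker G)>2^{h/12}$.
\end{thm}

Scaling the columns of $G$ preserves the hypothesis, so the bound holds after the optimal rescaling of \cite{dhnv}.
It follows that no extended formulation of the feasible region makes the guarantee of \cite{cole} polynomial for all LPs.
The theorem is of the kind conjectured for the disk in \cite{bondar}, but it does not settle that conjecture.

\begin{proof}
Suppose both quantities are at most $D=2^{h/12}$.
Projecting onto the switches gives an affine map $g$ with $g(\cQ)$ within $16^{-h}$ of $\cG_h$.
By LP duality, $g_i-\min_{\cQ}g_i=\langle\rho^i,\cdot\rangle$ on $\cQ$ for some $\rho^i\ge0$, and $|\min_{\cQ}g_i|\le16^{-h}$.
So we may take $g_i=\langle\rho^i,\cdot\rangle$, with error $\delta=2\cdot16^{-h}$.
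Fix $\bar\xi\in\cQ$ with $\norm{g(\bar\xi)}_\infty\le\delta$.

\emph{Step 1: the certificates.}
For each pair $(j,l)$ with $\rho^j_l>0$, put
\[
    s=\frac1{20D^3\rho^j_l},\qquad Z=\{k:\bar\xi_k<s\},\qquad Z_i=\{k:\rho^i_ks>\delta\}\subseteq Z,\qquad C=\{d\in\ker G:d_Z\ge0\},
\]
and $\psi_I(d)=d_l/D$.
We check \eqref{eq:cert} for $I=I_a$ and elementary $d\in C$.
If $\pen_I(d)>0$, it follows from $\kappa(\ker G)\le D$.
Suppose instead that $\pen_I(d)=0$ and $d_l>0$, and scale $d$ so that $\norm{d}_\infty=s$.
Then $\xi=\bar\xi+d$ lies in $\cQ$.
It has $g_i(\xi)\le(D+1)\delta$ for $i\in I$, and $g_j(\xi)\ge\rho^j_ls/D=1/(20D^4)$.
Applying \eqref{eq:blocking} to a point of $\cG_h$ within $\delta$ of $g(\xi)$ gives $1/(20D^4)-\delta\le8^h(D+2)\delta$.
This is false for large $h$.

\emph{Step 2: the covering.}
Given $p=p^B$, choose $\xi\in\cQ$ with $\norm{g(\xi)-p}_\infty\le\delta$, and choose $j$ with $p_j\ge1/10$.
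Then $\langle\rho^j,\xi-\bar\xi\rangle\ge1/20$, so some piece $d$ of $\xi-\bar\xi$ and some $l$ satisfy $\rho^j_ld_l\ge1/(20D^2)$.
Use the certificate of $(j,l)$, and shrink $d$ so that $d_l=Ds$.
The nonzero entries of $d$ then have moduli in $[s,D^2s]$, and $\bar\xi+d$ lies between $\bar\xi$ and $\xi$ in every coordinate.
Hence $d_Z\ge0$.
If $p_i=0$, then both $\bar\xi$ and $\xi$ are below $s$ on $Z_i$, so $d_{Z_i}=0$.
Thus $d/s$ covers $p$ at level $D^3$.

The total length is at most $mD^2$.
Lemma~\ref{lem:cert} and Proposition~\ref{prop:rank} give $2^h\le5nD^3(mD^2+m)$, which is false for large $h$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Reformulation can repair the step size, the certificate and the distance scale of the JRP relaxation, but it cannot repair the sharpness.
In binary optimization the obstruction appears on passing from degree two to degree three.
For these models ill-conditioning belongs to the problem, and the nonnegative rank of the penalty matrix detects it.

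The results have limits.
They are worst-case and asymptotic: the set system has $O(h^{147})$ elements, and we have not tried to reduce this exponent.
They are consistent with the good practical performance reported in \cite{denteslu}.
The iteration bound of Lemma~\ref{lem:slow} holds the primal weight fixed during a run and chooses the starting ball, so it does not cover adaptive weights or a start at the origin.

The lower bound also shows where to look for further gains.
Definition~\ref{def:form} fixes the matrix and the scalings before $\theta$ is known.
Rescalings computed from the objective, such as the central-path rescalings of Xiong and Freund \cite{xiongfreund}, lie outside it.
Whether a cost-dependent diagonal scaling of one fixed formulation can always restore sharpness remains open, as does the case of nonpolyhedral absorbed sets.

\appendix

\section{Proof of Proposition~\ref{prop:rank}}\label{app:rank}

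We test the matrix against a function that is negative on it and almost nonnegative on every rectangle.
The method is that of \cite{glmwz,kmr}, with the density-restoring partition of \cite{gpw}.
The lifting theorem of \cite{kmr} adds a shift of relative size $1/n$, which is too coarse when $M$ is exponential, so we give a direct proof.

With the distributions of Lemma~\ref{lem:local}, put
\[
    \hat\varphi(S):=\EE_{\mu_S}\chi_S,\qquad \varphi(z):=\sum_{|S|\le2h}\hat\varphi(S)\chi_S(z),
\]
so that $|\hat\varphi(S)|\le1$ and $|\varphi|\le n^{2h}$.
We use the hypercontractive inequality \cite[Chapter~9]{odonnell}: for a real function $f$ on a Boolean cube with the uniform measure, and $0\le\epsilon\le1$,
\begin{equation}\label{eq:hyper}
    \sum_S\epsilon^{|S|}\hat f(S)^2\;\le\;\norm{f}_{1+\epsilon}^2 .
\end{equation}

\begin{lem}[Rectangles]\label{lem:rect}
Let $a$ and $B$ be independent and uniform.
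For every set $\cA$ of pointers and every set $\cB$ of tables,
\[
    \EE\big[\mathbf 1[a\in\cA]\,\mathbf 1[B\in\cB]\,\varphi(B_a)\big]\;\ge\;-4\cdot2^{-h}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: partition the rectangle.}
Repeat the following while the remaining part of $\cA$ has density at least $n^{-3h}$.
Choose a largest $J\subseteq[n]$, possibly empty, for which some value $a_J=\bar a$ is taken by at least an $n^{-3|J|}$ fraction of the remaining pointers.
Remove those pointers as one part $\cA'$.
Its density is at least $n^{-3h-3|J|}$ and at most $n^{-6|J|}$, so $|J|\le h$.
By maximality,
\begin{equation}\label{eq:spread}
    \Pr_{a\in\cA'}[a_T=\gamma]\;\le\;n^{-3|T|}\qquad\text{for all }T\subseteq[n]\setminus J\text{ and all }\gamma .
\end{equation}
For each part, split $\cB$ into at most $2^h$ sets $\cB'$ according to $\bar z=(B_{j,\bar a_j})_{j\in J}$.
Discard the sets of density below $2^{-t}$, where $t:=h+3h\log_2n$, and discard the pointers left at the end.
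The discarded pairs have density at most $2n^{-3h}$, so they contribute at least $-2n^{-h}\ge-2^{-h}$.
It remains to show that $\varphi(B_a)$ has mean at least $-3\cdot2^{-h}$ on each remaining rectangle $\cA'\times\cB'$.

\emph{Step 2: the free coordinates are nearly unbiased.}
On such a rectangle $(B_a)_J=\bar z$.
For $T\subseteq[n]\setminus J$, let $b_T$ be the mean of $\chi_T(B_a)$ on it.
Let $f$ be the indicator of $\cB'$ divided by its density, so that $\norm{f}_{1+1/t}\le2$.
Write $\hat f(T,\gamma)$ for its Fourier coefficient at the set of table positions $\{(j,\gamma_j):j\in T\}$. Then
\[
    b_T^2\;=\;\Big(\sum_\gamma\Pr_{a\in\cA'}[a_T=\gamma]\,\hat f(T,\gamma)\Big)^2
    \;\le\;n^{-3|T|}\sum_\gamma\hat f(T,\gamma)^2
    \;\le\;4\Big(\frac{t}{n^3}\Big)^{|T|}\;\le\;4\,(4n)^{-2|T|}.
\]
The first inequality is Cauchy--Schwarz with \eqref{eq:spread}.
The second is \eqref{eq:hyper} at $\epsilon=1/t$.
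The third uses $t\le n/16$, which holds for large $h$ because $n=\Theta(h^3)$.
Summing over $T$,
\begin{equation}\label{eq:decay}
    \sum_{T\ne\emptyset}|b_T|\le\frac23,\qquad\sum_{|T|>h}|b_T|\le4^{-h}.
\end{equation}

\emph{Step 3: the mean of $\varphi$.}
The mean is $\sum_Tb_T\pi_T$, where $b_\emptyset=1$ and
\[
    \pi_T:=\sum_{S\subseteq J,\ |S|+|T|\le2h}\chi_S(\bar z)\,\hat\varphi(S\cup T).
\]
Always $|\pi_T|\le2^h$, so by \eqref{eq:decay} the terms with $|T|>h$ contribute at least $-2^{-h}$.
For $|T|\le h$ the sum runs over all $S\subseteq J$.
Put $\mu=\mu_{J\cup T}$.
By Lemma~\ref{lem:local}(b), the numbers $\pi_T$ and $\pi_\emptyset$ are within $2^{-h}$ of
\[
    2^{|J|}\,\EE_\mu\big[\mathbf 1[z_J=\bar z]\,\chi_T(z)\big]
    \qquad\text{and}\qquad
    2^{|J|}\,\mu(z_J=\bar z),
\]
respectively.
The second dominates the modulus of the first, so $|\pi_T|\le\pi_\emptyset+2\cdot2^{-h}$.
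By \eqref{eq:decay}, the terms with $|T|\le h$ contribute at least $\pi_\emptyset-(\pi_\emptyset+2\cdot2^{-h})=-2\cdot2^{-h}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Let $\Psi(a,B)=\Phi_M(I_a,p^B)$ for $a\in\cA$, and $\Psi(a,B)=0$ otherwise.
Let $r\ge1$ be its nonnegative rank.
We bound $\EE[\Psi(a,B)\varphi(B_a)]$ from both sides.

Let $f$ be the indicator that a given equation \eqref{eq:flow} is violated, and let $S$ be the set of its variables.
Since $|S|\le8$, we have $\sum_T|\hat f(T)|\le16$.
For uniform $z$, Lemma~\ref{lem:local} gives
\[
    \EE[f\varphi]\;=\;\sum_{T\subseteq S}\hat f(T)\hat\varphi(T)\;\le\;\EE_{\mu_S}f+16\cdot4^{-h}\;=\;16\cdot4^{-h}.
\]
For each fixed $a$ the vector $B_a$ is uniform, and $\EE\varphi=1$.
With \eqref{eq:viol} this yields
\[
    \EE[\Psi(a,B)\varphi(B_a)]\;\le\;16nM4^{-h}-\beta .
\]

The entries of $\Psi$ are at most $nM$, and so are those of each of its $r$ rank-one terms.
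Writing both factors of a term as integrals of their level sets shows that the term is $nM$ times an average of indicators of rectangles.
Lemma~\ref{lem:rect} then gives
\[
    \EE[\Psi(a,B)\varphi(B_a)]\;\ge\;-4rnM2^{-h}.
\]
Together, $\beta\le16nM4^{-h}+4rnM2^{-h}\le5rnM2^{-h}$.
\end{proof}

\end{document}
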